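# RANK FRONTIERS BY COUNTING: A SHORT PROOF OF THE PAIRING-TO-SPREADING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two Gaussian modalities with equal-overlap paired task filters, we give a short proof of the exact information-loss frontier of a shared linear encoder. The frontier, with its transition at $s^\star=1+\sigma^2-\sqrt{\sigma^2(\sigma^2+2)}$, is the main result of *Rank Frontiers for Shared Linear Encoders: Paired Task Filters* [RF]. The proof there uses a Fantope relaxation, matrix concavity, extreme points of matrix pairs, and the canonical form of two projectors. The proof here needs none of them. It chooses the output basis after the encoder is given, then applies one scalar concavity inequality and a count. It covers every rank, overlap, and noise level in the original statement. At positive overlap, its equality case also identifies all optimal encoders.

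## 1 INTRODUCTION

### 1.1 SHARED ENCODING AT EQUAL OVERLAP

In the model of [RF], each coordinate of a common target depends on two input directions, one per modality. These directions span a plane, and a shared encoder can give the plane zero, one, or two units of rank. Comparing such allocations is easy. The difficulty is to show that an encoder which cuts across the planes does no better.

At equal overlap, *every* orthonormal output basis produces orthogonal planes with the same geometry. We may therefore take the basis that diagonalizes the given encoder's residual covariance. The loss is then exactly a sum of one scalar term per plane.

### 1.2 MAIN CONTRIBUTIONS

1. **A simpler proof at full strength.** Theorem 1 below is Proposition 2 of [RF], which that paper identifies as its headline result. It includes the disjoint case, Proposition 4 of [RF]. Section 2 proves it directly from the model.
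2. **All optimal encoders.** Corollary 1 reads them off from the same proof when $0<s<1$.
3. **A wider class of models.** Appendix A applies the same choice of basis to several modalities with unequal weights and scalar cross-covariances. The main proof does not use this extension.

**Scope.** The frontier formula and the encoders attaining it are due to [RF]. The new part of the proof is the lower bound. The statement labelled Theorem 1 in [RF] is a preliminary trace bound, which Appendix B derives for completeness.

**Related work.** Section 3 credits the classical ingredients, and Section 3.1 compares the two proofs step by step.

## 2 THEORETICAL FOUNDATION

### 2.1 A COUNTING LEMMA

Fix integers $r\ge1$ and $0\le p\le 2r$. Write
$$x_+=\max\{x,0\},\qquad t_{\min}=(p-r)_+,\qquad t_{\max}=\lfloor p/2\rfloor .$$

**Lemma 1 (Overflow count).** *If $m_1,\dots,m_r\in[0,2]$ sum to $p$, then $\tau=\sum_i(m_i-1)_+$ lies in $[t_{\min},t_{\max}]$.*

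*Proof.* Each term is at least $0$ and at least $m_i-1$, so $\tau\ge t_{\min}$. If exactly $k$ of the $m_i$ exceed $1$, then $\tau\le k$ and $\tau\le p-k$. The smaller of these two integers is at most $\lfloor p/2\rfloor$. □

### 2.2 THE COMMON-TARGET MODEL AND ITS FRONTIER

Let $U_A,U_B\in\mathbb R^{d\times r}$ have orthonormal columns, with $2r\le d$. Let $X_A,X_B\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_r)$ be independent, with $\sigma^2>0$, and set
$$Y=U_A^\top X_A+U_B^\top X_B+\varepsilon .$$
A shared rank-$p$ encoder is a matrix $W\in\mathbb R^{d\times p}$ with $W^\top W=I_p$. Its information gap is
$$\Delta(W)=I(U_A^\top X_A,U_B^\top X_B;Y)-I(W^\top X_A,W^\top X_B;Y).$$

Put $P=WW^\top$ and split each input as $X_m=PX_m+(I-P)X_m$. The encodings determine the first parts and are independent of the second parts. Given the encodings, $Y$ is therefore Gaussian with covariance $\sigma^2I+C$, where
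$$C=U_A^\top(I-P)U_A+U_B^\top(I-P)U_B\succeq0 .$$
Given $U_A^\top X_A$ and $U_B^\top X_B$, its covariance is $\sigma^2I$. Subtracting the two Gaussian entropies gives
$$\Delta(W)=\tfrac12\log\det(I+\sigma^{-2}C)=\sum_{i=1}^r g(\lambda_i),\qquad g(x)=\tfrac12\log(1+x/\sigma^2),\tag{1}$$
where the $\lambda_i$ are the eigenvalues of $C$. On $[0,\infty)$, the function $g$ is strictly increasing and strictly concave, and $g(0)=0$.

**Theorem 1 (Equal-overlap frontier; [RF, Proposition 2]).** *Suppose $U_A^\top U_B=sI_r$ with $0\le s<1$. Put $c_0=g(2)$, $c_1=g(1-s)$, and*
$$L(t)=(r-p+t)\,c_0+(p-2t)\,c_1 .$$
*The minimum gap over all shared rank-$p$ encoders is*
$$\Delta_p^\star=\min\{L(t):\ t\in\mathbb Z,\ t_{\min}\le t\le t_{\max}\}.$$
*The value $L(t)$ is attained by giving two rank units to $t$ task planes, one unit along the sum of the two filters to $p-2t$ planes, and none to the rest. Such planes cost $0$, $c_1$, and $c_0$, respectively. With*
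$$s^\star=1+\sigma^2-\sqrt{\sigma^2(\sigma^2+2)},$$
*the minimizing $t$ is $t_{\max}$ for $s<s^\star$ and $t_{\min}$ for $s>s^\star$, and all feasible $t$ tie at $s=s^\star$. The value $\Delta_p^\star$ is nonincreasing in $s$.*

*Proof.* **Coordinates.** For any orthonormal basis $z_1,\dots,z_r$ of $\mathbb R^r$, the $2r$ vectors
$$v_i^\pm=\frac{(U_A\pm U_B)z_i}{\sqrt{2(1\pm s)}}$$
are orthonormal, because $(U_A\pm U_B)^\top(U_A\pm U_B)=2(1\pm s)I$ and $(U_A+U_B)^\top(U_A-U_B)=0$. Put $a_i=\|Pv_i^+\|^2$ and $b_i=\|Pv_i^-\|^2$, both in $[0,1]$. Bessel's inequality and the parallelogram law give
$$\sum_i(a_i+b_i)\le\operatorname{tr}P=p,\qquad z_i^\top Cz_i=2-(1+s)a_i-(1-s)b_i .\tag{2}$$

**Lower bound.** Given $W$, *choose the $z_i$ to be eigenvectors of $C$*, so that $z_i^\top Cz_i=\lambda_i$. Since $\sum_i(a_i+b_i)\le p\le2r$, we can pick $m_i\in[a_i+b_i,2]$ with $\sum_i m_i=p$. Put $\tau_i=(m_i-1)_+$. Then $a_i\le\min\{m_i,1\}=m_i-\tau_i$, so
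$$\begin{aligned}
\lambda_i&=2-(1-s)(a_i+b_i)-2s\,a_i\\
&\ge 2-(1-s)m_i-2s(m_i-\tau_i)\\
&=(1-m_i+\tau_i)\cdot2+(m_i-2\tau_i)\cdot(1-s)+\tau_i\cdot0 .
\end{aligned}\tag{3}$$
The last line is a convex combination of $2$, $1-s$, and $0$: the weights are $(1-m_i,m_i,0)$ if $m_i\le1$, and $(0,2-m_i,m_i-1)$ otherwise. As $g$ is increasing and concave,
$$g(\lambda_i)\ge(1-m_i+\tau_i)\,c_0+(m_i-2\tau_i)\,c_1 .\tag{4}$$
Sum over $i$ and put $\tau=\sum_i\tau_i$. Since $L$ is affine, Lemma 1 gives
$$\Delta(W)\ge L(\tau)\ge\min\{L(t_{\min}),L(t_{\max})\}.$$

**Attainment.** A feasible integer $t$ satisfies $0\le t\le p-t\le r$. Take any orthonormal basis $(z_i)$, for instance the standard one, and set
$$W=[\,v_1^+,\dots,v_{p-t}^+,\ v_1^-,\dots,v_t^-\,].\tag{5}$$
Then $P$ preserves each of the mutually orthogonal task planes $\operatorname{span}(v_i^+,v_i^-)=\operatorname{span}(U_Az_i,U_Bz_i)$, so $C$ is diagonal in this basis. By (2), its diagonal has $t$ entries $0$, then $p-2t$ entries $1-s$, then $r-p+t$ entries $2$. Hence $\Delta(W)=L(t)$.

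**Transition.** The slope of $L$ is
$$c_0-2c_1=\tfrac12\log\frac{\sigma^2(\sigma^2+2)}{(\sigma^2+1-s)^2},$$
which has the sign of $s-s^\star$. Finally, $c_1$ decreases in $s$ and $p-2t\ge0$. So every feasible $L(t)$ is nonincreasing in $s$, and so is their minimum. □

Since $s^\star>0$, the case $s=0$ reads
$$\Delta_p^\star=(r-\lceil p/2\rceil)\,g(2)+(p\bmod2)\,g(1),$$
which is Proposition 4 of [RF]. For $2r<p\le d$, any encoder whose range contains both task subspaces has gap zero.

**Corollary 1 (All optimal encoders).** *If $0<s<1$, an encoder is optimal exactly when it has the same range as (5) for some orthonormal basis $(z_i)$ and some minimizing integer $t$.*

*Proof.* Those encoders are optimal by the attainment step. Conversely, an optimal $W$ gives equality in (4) for every $i$. Because $g$ is strictly concave and the points $2,1-s,0$ are distinct, each $m_i$ lies in $\{0,1,2\}$. Because $g$ is strictly increasing, (3) is also an equality, which forces $a_i+b_i=m_i$ and $a_i=\min\{m_i,1\}$.

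Each $(a_i,b_i)$ is therefore $(0,0)$, $(1,0)$, or $(1,1)$. Exactly $p$ of the $v_i^\pm$ lie in the range of $W$, so they span it. After reordering, this is (5) with $t=\tau$, and $L(\tau)=\Delta_p^\star$. □

### 2.3 GEOMETRY AND A RANK-ONE EXAMPLE

A fixed output basis would not suffice. Hadamard's inequality gives $\Delta(W)\le\sum_i g(C_{ii})$, which is the wrong direction for a lower bound. Appendix M.1 of [RF] notes this obstacle to discarding off-diagonal entries. Passing to an eigenbasis discards nothing.

For example, take $r=2$ and $p=1$. Form $v_i^+$ from the standard basis and let $W=(v_1^++v_2^+)/\sqrt2$. This encoder appears to give half a unit to each plane. However,
$$C=2I-(1+s)zz^\top,\qquad z=(e_1+e_2)/\sqrt2 .$$
In a basis beginning with $z$, the same encoder gives one whole unit to the first plane, and its gap is $c_1+c_0$.

## 3 RELATED WORK AND POSITIONING

**Projector weights.** The numbers $\|Pv\|^2$, taken over an orthonormal family, lie in $[0,1]$ and sum to at most the rank of $P$. This is the standard device behind the maximum principle of Fan (1949). Bounding a concave function by its chords is equally classical. The trace bound in [RF] uses a single chord of $g$, whereas (4) uses two chords meeting at $1-s$.

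**Spectra of partial traces.** The closest antecedent of our choice of basis is Lemma 4.2 of Daftuar & Hayden (2005). They bound eigenvalue sums of a partial trace by lifting a subspace of one tensor factor to the whole product. At $s=0$, the matrix $2I-C$ is a partial trace of a compression of $P$, and their lemma yields the disjoint case by majorization. For $0<s<1$, the optimal spectrum can change with $\sigma^2$, so comparison with a single extremal spectrum does not give the frontier.

**Determinants of sums.** Fiedler (1971) proved that $\det(S+T)\ge\prod_i(\alpha_i+\beta_i)$ for positive semidefinite $S,T$ with decreasingly ordered eigenvalues $\alpha_i,\beta_i$. Citing this would also reduce the frontier to a scalar problem, but it would move the matrix work into the cited theorem. Identity (2) makes that reduction directly.

### 3.1 THE CLOSEST PRIOR PROOF: WHAT IS KEPT AND WHAT IS REMOVED

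The only earlier proof of Theorem 1 that we know is in Appendix F of [RF]. We keep that paper's Gaussian identity (1), its sum and difference directions, its attaining encoders, and its slope calculation. All are rederived above. Table 1 lists what changes.

**Table 1: The two lower-bound arguments.**

| Task | Proof in [RF] | Proof here |
|---|---|---|
| Handle an arbitrary encoder | Fantope relaxation and matrix concavity of $\log\det$ | Diagonalize its residual $C$ |
| Handle unused rank | Move trace into the task span, using the semidefinite order | Increase $r$ numbers until they sum to $p$ |
| Exclude mixing between planes | Canonical form of two projectors, then a determinant for each angle block | No step needed |
| Prefer sum directions | Exchange the ranks of nested projectors | $a_i\le\min\{m_i,1\}$ |
| Reach integer allocations | Classify extreme pairs of positive contractions under a trace constraint | Inequality (4) and Lemma 1 |

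## 4 DISCUSSION, LIMITATIONS, AND CONCLUSION

The lower bound uses only that $g$ is nondecreasing and concave with $g(0)=0$. The allocation formula therefore holds for every loss $\operatorname{tr}g(C)$ of this kind, and pairing is favored when $g(2)<2g(1-s)$. The logarithm only fixes the location of the transition.

**Limitation.** Equal overlap is what keeps the $v_i^\pm$ orthonormal in every output basis. With unequal cosines this fails, and Proposition 3 of [RF] shows that block allocations can then be suboptimal. We make no claim about that frontier.

**Conclusion.** In the eigenbasis of its own residual covariance, every encoder costs at least as much as a fractional allocation of rank. Lemma 1 shows that no such allocation beats both maximal pairing and maximal spreading.

## REPRODUCIBILITY STATEMENT

No proof relies on computation. For a check by hand, take $r=p=3$ and $\sigma^2=1/4$, so that $s^\star=1/2$. Theorem 1 gives $\log6\approx1.792$ at $s=.25$ and $\frac32\log1.8\approx.882$ at $s=.8$. Both match the exact values in Table 2 of [RF].

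## REFERENCES

[RF] Anonymous. Rank frontiers for shared linear encoders: Paired task filters. Submission to ICLR 2027.

Sumit Daftuar and Patrick Hayden. Quantum state transformations and the Schubert calculus. *Annals of Physics*, 315:80–122, 2005. arXiv:quant-ph/0410052.

Ky Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35(11):652–655, 1949.

Miroslav Fiedler. Bounds for the determinant of the sum of hermitian matrices. *Proceedings of the American Mathematical Society*, 30:27–31, 1971.

## A SEVERAL WEIGHTED OR CORRELATED MODALITIES

Remark 1 of [RF] leaves unequal weights, dependent modalities, and three or more overlapping filter banks without a frontier. The eigenbasis argument handles all three when the overlap and covariance blocks are scalar matrices.

Let $G,K$ be positive definite $M\times M$ matrices. Suppose $U_1,\dots,U_M\in\mathbb R^{d\times r}$ satisfy $U_m^\top U_n=G_{mn}I_r$. Let $X_1,\dots,X_M$ be centered and jointly Gaussian with $\operatorname{Cov}(X_m,X_n)=K_{mn}I_d$. Put $Y=\sum_mU_m^\top X_m+\varepsilon$, with independent noise as before. Nonzero modality weights can be absorbed into $K$ by rescaling the inputs. The gap now compares $(U_m^\top X_m)_m$ with $(W^\top X_m)_m$.

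**Proposition 1 (Frontier for $M$ modalities).** *Let $\mu_1\ge\dots\ge\mu_M>0$ be the eigenvalues of $K^{1/2}GK^{1/2}$. For integers $0\le p\le Mr$,*
$$\Delta_p^\star=\min_{\substack{k_1,\dots,k_r\in\{0,\dots,M\}\\k_1+\dots+k_r=p}}\ \sum_{i=1}^r g\Big(\sum_{j>k_i}\mu_j\Big).$$

*Proof.* The families $(PX_m)_m$ and $((I-P)X_m)_m$ are uncorrelated, hence independent. So (1) holds with $C=\sum_{m,n}K_{mn}U_m^\top(I-P)U_n$.

Write $K^{1/2}GK^{1/2}=O\operatorname{diag}(\mu)O^\top$ with $O$ orthogonal. Put $F=K^{1/2}O$ and $Q_j=\mu_j^{-1/2}\sum_mF_{mj}U_m$. From $F^\top GF=\operatorname{diag}(\mu)$ and $FF^\top=K$ we get
$$Q_j^\top Q_l=\delta_{jl}I_r,\qquad C=\sum_j\mu_jQ_j^\top(I-P)Q_j .$$
Let $(z_i)$ be an orthonormal eigenbasis of $C$, and put $x_{ij}=\|PQ_jz_i\|^2$. The vectors $Q_jz_i$ are orthonormal, so
$$\Delta(W)=\sum_i g\Big(\sum_j\mu_j(1-x_{ij})\Big),\qquad x\in[0,1]^{r\times M},\quad\sum_{i,j}x_{ij}\le p .$$

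This expression is concave in $x$, so its minimum over the displayed polytope occurs at a vertex. A vertex has $rM$ independent active constraints, so all but at most one of its coordinates are $0$ or $1$. If one were fractional, the sum constraint would be active, contradicting the integrality of $p$.

Adding ones until there are $p$, and then moving the ones in each row to its first positions, cannot increase the expression. This proves the lower bound. The encoder with columns $Q_je_i$ for $j\le k_i$ makes $C$ diagonal with entries $\sum_{j>k_i}\mu_j$, so the bound is attained. □

## B THE TRACE BOUND FOR ARBITRARY FILTERS

Return to two modalities. Let $U_A,U_B$ have arbitrary principal cosines $s_i$ with mean $\bar\rho$. Theorem 1 of [RF] states that, for $p=r$,
$$\Delta(W)\ge\tfrac r4(1-\bar\rho)\log(1+2\sigma^{-2}).$$
The following is that paper's argument with its Ky Fan step written out. We claim no novelty for it.

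Since $0\preceq C\preceq2I$ and $g(x)\ge xg(2)/2$ on $[0,2]$, identity (1) gives $\Delta(W)\ge\frac12g(2)\operatorname{tr}C$.

The trace of $C$ is unchanged when $U_A$ and $U_B$ are multiplied on the right by separate orthogonal matrices. To bound it, we may therefore assume $U_A^\top U_B=\operatorname{diag}(s_i)$. Then (2) holds with $z_i=e_i$ and with $s_i$ in place of $s$, taking $v_i^-=0$ when $s_i=1$. Hence
$$\operatorname{tr}C=\sum_i\big[2-(a_i+b_i)-s_i(a_i-b_i)\big]\ge2r-r-\sum_is_i=r(1-\bar\rho).\qquad\square$$
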